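\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lf}{L_{\mathrm{fast}}}
\newcommand{\Step}[2]{\medskip\noindent\textbf{Step #1} (#2).}

\title{The Limit Game of a Finite Zero-Sum Stochastic Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
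This paper associates with every finite zero-sum stochastic game a \textit{limit game} played in continuous time on $[0,1]$. A strategy in the limit game gives each action, in each state, a fixed order of magnitude and a coefficient that is continuous in time. It induces a Markov strategy for every nonincreasing sequence of stage weights. As the weights vanish, the expected play converges to that of the limit game, and the amount that an induced strategy guarantees against arbitrary replies converges to its guarantee in the limit game. The limit game has a value and optimal strategies, and every pair of optimal strategies yields a constant expected payoff. This proves, for finite stochastic games, the asymptotic game conjecture of Sorin, Venel and Vigeral. We deduce that in the $n$-stage game, every asymptotically optimal profile of slowly varying Markov strategies has the constant payoff property, and we show that slow variation cannot be dropped.
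\end{abstract}

\section*{Introduction}

In a zero-sum stochastic game \cite{SH53}, two players repeatedly choose actions, which determine a stage payoff $g_m$ and the law of the next state. Throughout the paper, states and actions are finitely many. Given nonincreasing weights $\theta_1\geq\theta_2\geq\dots$ with sum $1$, Player 1 maximizes the expectation of $\sum_m\theta_mg_m$ and Player 2 minimizes it. The main examples are the \textit{$n$-stage game} and the \textit{$\lambda$-discounted game}, whose values converge to a common limit $v^*$ by the theorem of Bewley and Kohlberg \cite{BK76}.

If stage $m$ is viewed as a time interval of length $\theta_m$, all these games are played on $[0,1]$. One may then ask whether the games themselves converge, and not only their values. In the Big Match they do: Player 1 chooses the law of an absorption time in $[0,1]$, and the uniform law is optimal \cite[Section 5.3.2]{S02}. Limit games are known more generally for absorbing games \cite{L10,SV20}; see also \cite{CLS12}. Sorin, Venel and Vigeral \cite[Section 5.4]{SVV10} made two conjectures on optimal play in long games. The first is that some pair of approximately optimal strategies has the \textit{constant payoff property}: the expected payoff accumulated up to time $t$ is close to $tv^*$. The second, which we call the \textit{asymptotic game conjecture}, asks for a game on $[0,1]$ with value $v^*$, and for a pair of strategies in it, depending only on time and state, that induces a constant payoff for all sufficiently small nonincreasing weights.

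For finite games, the constant payoff property of optimal strategies was proved in the discounted case by Catoni, Oliu-Barton and Ziliotto \cite{COZ21}; the preprint of that paper also discusses asymptotically optimal strategies. Oliu-Barton \cite{O20} treated general weights in a class of games that contains absorbing games. Ragel and Ziliotto \cite{RZ25} constructed, in every finite game, an asymptotically optimal Markov profile of the $n$-stage game with constant payoff, and asked whether all asymptotically optimal profiles have this property. To our knowledge, no limit game was available for general finite games. The difficulty is that transitions do not slow down when stages get shorter, in contrast with games with short stage duration \cite{N13}. Good strategies use probabilities of order $\theta_m^{1/2}$, $\theta_m^{1/3}$ and so on. The state therefore moves on many time scales, and these scales are chosen by the players.

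This paper constructs a limit game $\Gamma^*$ for every finite game. A strategy in $\Gamma^*$ gives each action, in each state, a fixed exponent $e$ and a continuous coefficient $c_t$. At a stage of weight $h$ that occurs at time $t$, the action is played with probability proportional to $c_th^e$. Two such strategies generate an explicit Markov chain in continuous time. We prove the following.
\begin{itemize}
\item The expected play of the discrete game converges to that of $\Gamma^*$, along any vanishing sequence of nonincreasing weights.
\item Against a strategy coming from $\Gamma^*$, whatever the opponent can achieve with arbitrary history-dependent replies can be approximated within $\Gamma^*$. Hence the amounts guaranteed converge, for every strategy of $\Gamma^*$, optimal or not.
\item The game $\Gamma^*$ has value $v^*$ and optimal strategies. Under \textit{every} optimal pair, the instantaneous payoff equals the value of the current position, and is a martingale.
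\item The class of strategies is complete: every sequence of slowly varying Markov profiles of the $n$-stage games has a subsequence that behaves as a profile of $\Gamma^*$.
\end{itemize}
The first three results prove the asymptotic game conjecture for finite games. The last two answer the question of \cite{RZ25} positively for slowly varying Markov profiles. An example with four states shows that the answer is negative for general Markov profiles.

Several ingredients come from earlier work. Stationary strategies of the form $c\lambda^e$ were used by Solan and Vieille \cite{SV10} and by Oliu-Barton \cite{O14}. The limit chain of such a stationary pair is studied in \cite{COZ21,JO20}, and a time-dependent limit is obtained in \cite{O20} when all transitions have order at most $\lambda$. The optimal strategies that we exhibit are the leading terms of those of Ziliotto \cite{Z18}. We use the tree formulas of Freidlin and Wentzell \cite{FW12}, as is usual for chains with rare transitions (see, e.g., \cite{LX16}), and the description of singularly perturbed control problems by occupation measures \cite{G04}. The main new steps are the treatment of arbitrary replies on arbitrarily many time scales, and a homogeneity argument that gives the constant payoff.

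Section \ref{sec:model} defines the limit game and states the results. Section \ref{sec:chains} studies controlled chains with rare transitions. Sections \ref{sec:conv}, \ref{sec:opt} and \ref{sec:slow} prove the main theorems, and Section \ref{sec:persp} lists some open questions.

\section{Model and Main Results}\label{sec:model}

\subsection{Stochastic Games}

\paragraph{Model}
A game $\Gamma=(\Omega,I,J,g,q)$ consists of finite sets $\Omega$, $I$, $J$ of states and actions, a payoff function $g:\Omega\times I\times J\to\R$ and a transition function $q:\Omega\times I\times J\to\Delta(\Omega)$. At stage $m$, knowing the state $\omega_m$ and all past states and actions, the players choose $i_m\in I$ and $j_m\in J$ independently. Player 2 pays $g_m=g(\omega_m,i_m,j_m)$ to Player 1, and $\omega_{m+1}$ has law $q(\cdot|\omega_m,i_m,j_m)$. Behavior strategies of Players 1 and 2 are denoted by $\sigma$ and $\rho$. A strategy is \textit{Markov} if it depends only on the stage and the current state.

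\paragraph{Evaluations}
An \textit{evaluation} is a nonincreasing sequence $\theta=(\theta_m)_{m\geq1}$ of nonnegative numbers with sum $1$. Stage $m$ starts at time $t_m:=\theta_1+\dots+\theta_{m-1}$. The game $\Gamma_\theta(\omega)$ starts from $\omega$ and has payoff
\[
\gamma^\omega_\theta(\sigma,\rho):=\E^\omega_{\sigma,\rho}\Big[\sum_{m\geq1}\theta_mg_m\Big].
\]
When $\theta$ is uniform on $n$ stages, we write $\Gamma_n$, $\gamma_n$, and $v_n$ for the value. A sequence of evaluations $(\theta^n)$ is \textit{vanishing} if $\theta^n_1\to0$. We usually omit $n$ in $\theta_m$ and $t_m$. A sequence $(\sigma_n,\rho_n)$ is an \textit{asymptotically optimal profile} if both strategies are $\eps_n$-optimal in $\Gamma_n(\omega)$ for all $\omega$, with $\eps_n\to0$.

\paragraph{Trajectories}
The \textit{trajectory} of $(\sigma,\rho)$ in $\Gamma_\theta(\omega)$ is the map $\pi$ that associates with $t\in[t_m,t_{m+1})$ the law $\pi_t$ of $(\omega_m,i_m,j_m)$. Measurable maps from $[0,1)$ to a simplex are compared with the distance
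\[
\max_{t\in[0,1]}\Big\|\int_0^t(\pi_s-\pi'_s)\,ds\Big\|_1 .
\]
This distance metrizes weak-$*$ convergence, and the resulting space is compact. A sequence of strategy pairs with trajectories $\pi^n$ has the \textit{constant payoff property} if $\int_0^t\langle\pi^n_s,g\rangle ds\to tv^*(\omega)$ for every $t$ and every initial state $\omega$.

\medskip
We use the following known facts.

\begin{theorem}[\cite{BK76,Z18}; see also \cite{RZ25}]\label{thm:known}
The sequence $(v_n)$ converges to a limit $v^*$. The $\lambda$-discounted games have optimal stationary strategies $x_\lambda,y_\lambda$ that are semialgebraic in $\lambda$. Playing $x_{1/(n-m+1)}$ and $y_{1/(n-m+1)}$ at each stage $m$ of $\Gamma_n$ is an asymptotically optimal profile.
\end{theorem}

\subsection{The Limit Game}\label{sub:limit}

\begin{definition}
A \textit{limit strategy} of Player 1 is a pair $\x=(e,c)$, where
\begin{itemize}
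\item $e:\Omega\times I\to\Q_+\cup\{\infty\}$ satisfies $\min_ie(\omega,i)=0$ for all $\omega$,
\item $t\mapsto c_t$ is a continuous map from $[0,1)$ to $(0,\infty)^{\Omega\times I}$.
\end{itemize}
For $h\in(0,1]$, let $\x^h_t(\cdot|\omega)$ be the mixed action proportional to $c_t(\omega,i)h^{e(\omega,i)}$, with $h^\infty=0$. Its limit as $h\to0$ is denoted by $\x^0_t(\cdot|\omega)$. The \textit{induced strategy} $\x_\theta$ plays $\x^{\theta_m}_{t_m}$ at each stage $m$ of positive weight. Limit strategies $\y$ of Player 2 are defined in the same way.
\end{definition}

\begin{definition}
Let $(\theta^n)$ be vanishing. A sequence of Markov strategies $(\sigma_n)$ is a \textit{discretization} of $\x$ if, for each $T<1$, the strategy $\sigma_n$ plays $i$ in state $\omega$ at stage $m$ with probability $(1+o(1))\,\x^{\theta_m}_{t_m}(i|\omega)$, uniformly over the stages with $t_m\leq T$.
\end{definition}

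In particular, the induced strategies form a discretization. We now define the play generated by a pair $(\x,\y)$. The assertions contained in this construction are proved in Section \ref{sec:conv}.

\paragraph{Cells and wells}
Let $Q^h_t$ be the transition matrix on $\Omega$ under $(\x^h_t,\y^h_t)$. As $h\to0$, the entry $Q^h_t(\omega,\omega')$ has order $h^{b(\omega,\omega')}$, and the sum of column $\omega$ of the discounted occupation matrix $h((1+h)\mathrm{Id}-Q^h_t)^{-1}$ has order $h^{\beta(\omega)}$. The numbers $b$ and $\beta$ depend on the strategies only through their exponents. A transition from $\omega$ to $\omega'\neq\omega$ is \textit{fast} if
\[
\beta(\omega)+b(\omega,\omega')<1 .
\]
The \textit{cells} are the connected components of the graph of fast transitions. Put $\beta_C:=\min_{\omega\in C}\beta(\omega)$. A cell $C$ is a \textit{well} if $\beta_C=0$, and is \textit{instantaneous} otherwise.

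\paragraph{The limit chain}
The fast transitions of $Q^h_t$ define an irreducible chain on each cell $C$. Let $\nu^h_{t,C}$ be its invariant probability. The following limits exist and are finite:
\begin{equation}\label{eq:G}
\nu_{t,C}:=\lim_{h\to0}\nu^h_{t,C},\qquad
G_t(C,C'):=\lim_{h\to0}h^{\beta_C-1}\sum_{\omega\in C}\nu^h_{t,C}(\omega)Q^h_t(\omega,C')\quad(C'\neq C).
\end{equation}
They are smooth rational functions of the players' coefficients at time $t$, and their supports do not depend on these coefficients. Complete $G_t$ into a generator on the set of cells. Under this generator, a well can be reached from every cell. Let $H_t(C,\cdot)$ be the law of the first well visited from $C$, which is $C$ itself if $C$ is a well. For a well $C$, put
\[
A_t(C,\cdot):=G_t(C,\cdot)H_t,\qquad \bar g_t(C):=\sum_{\omega\in C}\nu_{t,C}(\omega)\,g(\omega,\x^0_t,\y^0_t).
\]
Let $C(\omega)$ be the cell of $\omega$. The \textit{limit chain} from $\omega$ is the Markov chain $(X_t)_{0\leq t<1}$ on the wells with initial law $H_0(C(\omega),\cdot)$ and generator $A_t$ at time $t$. Thus it leaves wells at the rates $G_t$, and crosses the other cells in no time.

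\begin{definition}
The \textit{limit game} $\Gamma^*(\omega)$ is the zero-sum game in which the players choose limit strategies, with payoff
\[
\gamma^\omega_*(\x,\y):=\E\int_0^1\bar g_t(X_t)\,dt .
\]
The \textit{trajectory} of $(\x,\y)$ is $\pi^{\x,\y}_t(\omega',i,j):=\E[\nu_{t,X_t}(\omega')]\,\x^0_t(i|\omega')\,\y^0_t(j|\omega')$.
\end{definition}

\begin{example}
In the Big Match, let Player 1 give exponent $1$ and coefficient $c_t$ to his absorbing action, and coefficient $1$ to the other one. Every state is a well, and absorption occurs at rate $c_t$. The choice $c_t=1/(1-t)$ gives the uniform absorption time.

Consider next a game with two nonabsorbing states $+$ and $-$, in which each player either waits or acts. The state is unchanged if both wait, switches sign if exactly one acts, and is absorbed if both act. Suppose that in state $\pm$ the players act with probabilities equivalent to $c_\pm\sqrt h$ and $d_\pm\sqrt h$. Then $\{+,-\}$ is a well, $\nu(\pm)$ is proportional to $c_\mp+d_\mp$, and absorption from $\pm$ occurs at rate $\nu(\pm)c_\pm d_\pm$. The rates of $\Gamma^*$ are therefore not bilinear in general.
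\end{example}

\subsection{Main Results}

In the first two theorems, $\omega$ is any initial state and $(\theta^n)$ is any vanishing sequence of evaluations.

\begin{theorem}\label{thm:play}
If $(\sigma_n)$ and $(\rho_n)$ are discretizations of $\x$ and $\y$, the trajectories of $(\sigma_n,\rho_n)$ converge to $\pi^{\x,\y}$. In particular, $\gamma^\omega_{\theta^n}(\sigma_n,\rho_n)\to\gamma^\omega_*(\x,\y)$.
\end{theorem}

\begin{theorem}\label{thm:reply}
Let $(\sigma_n)$ be a discretization of $\x$, and let $(\rho_n)$ be any sequence of behavior strategies. Every accumulation point of the trajectories of $(\sigma_n,\rho_n)$ lies in the closure of $\{\pi^{\x,\y}:\y\text{ a limit strategy}\}$. Consequently,
\[
\lim_{n\to\infty}\ \inf_\rho\gamma^\omega_{\theta^n}(\sigma_n,\rho)=\inf_\y\gamma^\omega_*(\x,\y).
\]
The symmetric statement holds for Player 2.
\end{theorem}

\begin{theorem}\label{thm:opt}
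\begin{enumerate}[(a)]
\item The game $\Gamma^*(\omega)$ has value $v^*(\omega)$. Each player has a limit strategy that is optimal for all $\omega$.
\item Let $(\x,\y)$ be any pair of optimal strategies in $\Gamma^*(\omega)$. If the well $C$ is visited with positive probability, then $v^*$ takes a single value $v^*(C)$ on the support of $\nu_{t,C}$, and
\[
\bar g_t(C)=v^*(C),\qquad (A_tv^*)(C)=0\qquad\text{for all }t\in[0,1).
\]
Hence $\bar g_t(X_t)=v^*(X_t)$ is a martingale with expectation $v^*(\omega)$.
\end{enumerate}
\end{theorem}

By these theorems, a limit strategy is $\eps$-optimal in $\Gamma^*$ if and only if it induces $(\eps+o(1))$-optimal strategies as $\theta_1\to0$. They also give the following statement. It is the asymptotic game conjecture for finite games, with every optimal pair in place of one pair.

\begin{corollary}
Let $(\x,\y)$ be optimal in $\Gamma^*(\omega)$, and let $\eps>0$. There exists $\eta>0$ such that, for every evaluation with $\theta_1\leq\eta$, the strategies $\x_\theta$ and $\y_\theta$ are $\eps$-optimal in $\Gamma_\theta(\omega)$, and their trajectory satisfies
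\[
\Big|\int_0^t\langle\pi_s,g\rangle\,ds-tv^*(\omega)\Big|\leq\eps\qquad\text{for all }t\in[0,1].
\]
\end{corollary}

The next result shows that, in the $n$-stage game, the use of powers of $h$ loses nothing beyond regularity in time.

\begin{definition}
Let $\sigma_n$ be a Markov strategy in $\Gamma_n$, playing $x^n_m$ at stage $m$. The sequence $(\sigma_n)$ is \textit{slowly varying} if for all $T<1$ and $\eps>0$ there is $\delta>0$ such that, for $n$ large enough,
\[
x^n_m(i|\omega)\leq(1+\eps)\,x^n_{m'}(i|\omega)\qquad\text{for all }\omega,\ i\text{ and all }m,m'\leq Tn\text{ with }|m-m'|\leq\delta n .
\]
\end{definition}

\begin{theorem}\label{thm:slow}
Let $(\sigma_n)$ and $(\rho_n)$ be slowly varying. Every subsequence has a further subsequence along which, for some limit strategies $\x,\y$ and all $\omega$, the trajectories of $(\sigma_n,\rho_n)$ converge to $\pi^{\x,\y}$, and
\[
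\inf_\rho\gamma^\omega_n(\sigma_n,\rho)\to\inf_{\y'}\gamma^\omega_*(\x,\y'),\qquad
\sup_\sigma\gamma^\omega_n(\sigma,\rho_n)\to\sup_{\x'}\gamma^\omega_*(\x',\y).
\]
In particular, every asymptotically optimal profile of slowly varying Markov strategies has the constant payoff property.
\end{theorem}

This covers the adapted profiles of \cite{RZ25} built on semialgebraic families $(x_\lambda,y_\lambda)$, for every choice of block lengths $o(n)$.

\begin{proposition}\label{prop:example}
There is a game with four states in which some asymptotically optimal Markov profile does not have the constant payoff property.
\end{proposition}

\subsection{Proof Outline}

\paragraph{Proof of Theorems \ref{thm:play} and \ref{thm:reply}}
Once $\x$ is fixed, Player 2 controls a chain with rare transitions. We divide the probability of each state-action pair by the largest order of magnitude that its frequency can have. The rescaled probabilities have bounded integral on compact time intervals, whatever the reply. Their limits are superpositions of finitely many \textit{modes}, subject to conservation of mass between cells. Conversely, we smooth the weights of the modes and make them positive. The result is a limit strategy of Player 2 with almost the same trajectory. Theorem \ref{thm:play} is the case without control.

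\paragraph{Proof of Theorem \ref{thm:opt}}
A player can behave, inside a well, as if stages were slightly longer than they are. At a saddle point this has no first-order effect on the payoff. The same is then true when both players do it together. But the joint change only multiplies the rates at which the well is left. So leaving the well is neutral on average, and this forces the payoff in the well to equal its value.

\paragraph{Proof of Theorem \ref{thm:slow}}
The limit objects depend only on the limits of finitely many monomials in the players' probabilities. These limits can be reproduced by powers of $h$.

\section{Preliminary Results on Controlled Chains}\label{sec:chains}

There is a single controller in this section, with a finite action set $J$, and there are no payoffs.

\subsection{Scales, Cells and Modes}

Let $Z:=\Omega\times J$. Fix a set $\mathcal E$ of \textit{edges} $(z,\omega')$, where $z=(\omega,j)$ and $\omega'\neq\omega$. Let $\mathcal H\subset(0,1]$ accumulate at $0$. A \textit{monomial} is a product of integer powers, of either sign. A \textit{scale} is a family $(s^h)_{h\in\mathcal H}$ in $(0,\infty)^{\mathcal E}$ such that every monomial in $h$ and the coordinates of $s^h$ has a limit in $[0,\infty]$ as $h\to0$. We fix a scale. For $a\in(0,\infty)^{\mathcal E}$, $f\in\R^\Omega$ and $z=(\omega,j)$, put
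\[
L^{h,a}f(z):=\sum_{\omega':(z,\omega')\in\mathcal E}a(z,\omega')s^h(z,\omega')\big(f(\omega')-f(\omega)\big).
\]
Each $\bj\in J^\Omega$ gives a generator $L^{h,a}_\bj$ on $\Omega$ and a stochastic matrix $R^{h,a}_\bj:=h(h\,\mathrm{Id}-L^{h,a}_\bj)^{-1}$.

We recall the tree formulas \cite[Chapter 6, Section 3]{FW12}. Consider a generator $L$ with a given graph on $N$ states. The entries of $h(h\,\mathrm{Id}-L)^{-1}$, the invariant probability of a recurrence class, and the law of first entry into a set accessible from all states have the following form. Each coordinate is either identically zero or a ratio of two polynomials in $h$ and the rates, of degree at most $N$ and with nonnegative coefficients. This has two consequences.
\begin{enumerate}[label=(T\arabic*)]
\item If every rate is multiplied by a factor in $[1/K,K]$, each of these quantities is multiplied by a factor in $[K^{-2N},K^{2N}]$.
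\item Every ratio of nonzero polynomials in $(h,a,s^h)$ with nonnegative coefficients has a limit in $[0,\infty]$ as $h\to0$. Whether the limit is zero, finite and positive, or infinite does not depend on $a$. A finite limit is a smooth rational function of $a$. The limit is determined by the limits of finitely many monomials in $(h,s^h)$.
\end{enumerate}
For (T2), factor out a dominant monomial from the numerator and from the denominator. All the limits in the definitions below exist by (T2).

Define the \textit{reference measure}
\[
r^{h,a}(\omega,j):=\sum_{\bj:\,\bj(\omega)=j}\ \sum_{\omega_0\in\Omega}R^{h,a}_\bj(\omega_0,\omega),
\]
and write $r^h$ when $a\equiv1$. It is positive and bounded. By (T1), $r^{h,a}/r^h$ is bounded above and away from zero when $a$ stays in a compact set. Put
\[
r^0(z):=\lim_{h\to0}r^h(z),\qquad k(z,\omega'):=\lim_{h\to0}\frac{r^h(z)s^h(z,\omega')}{h}.
\]
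An edge is \textit{fast} if $k(z,\omega')=\infty$. The \textit{cells} are the connected components of the undirected graph on $\Omega$ formed by the fast edges. A cell $C$ is a \textit{well} if $r^0$ does not vanish on all of $C\times J$, and is \textit{instantaneous} otherwise.

Let $\Lf^{h,a}$ be the part of $L^{h,a}$ carried by the fast edges. Since $R_\bj L_\bj=h(R_\bj-\mathrm{Id})$, we have $\langle r^{h,a},L^{h,a}f\rangle=O(h\|f\|_\infty)$. The edges that are not fast contribute $O(h\|f\|_\infty)$ to this sum. Hence, for fixed $a$,
\begin{equation}\label{eq:balance}
\langle r^{h,a},\Lf^{h,a}f\rangle=O(h\|f\|_\infty).
\end{equation}

A \textit{mode} $\kappa$ consists of some $\bj\in J^\Omega$ and a recurrence class of the chain that uses only the fast edges allowed by $\bj$. The invariant probability of this class, for the rates $as^h$, is viewed through $\bj$ as a probability $\nu^{h,a}_\kappa$ on $Z$. Put
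\[
\xi^{h,a}_\kappa:=\frac{\nu^{h,a}_\kappa/r^h}{\|\nu^{h,a}_\kappa/r^h\|_1},\qquad \xi^a_\kappa:=\lim_{h\to0}\xi^{h,a}_\kappa ,
\]
where products and quotients of vectors are taken coordinatewise. The vector $\xi^a_\kappa$ is continuous in $a$. Its support does not depend on $a$, and lies in $C\times J$ for a single cell $C$. We then say that $\kappa$ is a mode of $C$.

Let $K(a)\subset\R^Z_+$ be the convex cone generated by the vectors $\xi^a_\kappa$. These vectors are nonnegative and nonzero, so separation gives
\begin{equation}\label{eq:sep}
\xi\notin K(a)\quad\Longrightarrow\quad\exists\,\ell\in\Q^Z:\quad\langle\ell,\xi\rangle<0\quad\text{and}\quad\langle\ell,\xi^a_\kappa\rangle>0\text{ for all }\kappa .
\end{equation}
A \textit{box} is a subset of $(0,\infty)^{\mathcal E}$ that is a product of compact intervals.

\begin{lemma}\label{lem:corrector}
Let $B$ be a box and $\ell\in\R^Z$. Suppose that $\langle\ell,\xi^a_\kappa\rangle>0$ for all $a\in B$ and all $\kappa$. Then for small $h$ there is $f^h\in\R^\Omega$, with $\|f^h\|_\infty\to0$, such that
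\begin{equation}\label{eq:corrector}
\Lf^{h,a}f^h(z)+\frac{h\,\ell(z)}{r^h(z)}\geq0\qquad\text{for all }z\in Z,\ a\in B .
\end{equation}
If the scale is semialgebraic in $h$, then $f^h$ can be chosen semialgebraic.
\end{lemma}

\begin{proof}
It suffices to consider the vertices $a$ of $B$. By Farkas' lemma, the system is solvable provided that $\sum\mu(z,a)\ell(z)/r^h(z)\geq0$ for every $\mu\geq0$ that is \textit{invariant}, meaning that $\sum\mu(z,a)\Lf^{h,a}f(z)=0$ for all $f$.

Let $\mu\neq0$ be invariant. At each state charged by $\mu$, choose a pair $(j,a)$ charged by $\mu$. The resulting chain cannot leave the set of charged states, so it has a recurrence class there. Subtract from $\mu$ the largest possible multiple of the invariant measure of this class, and repeat. Since $B$ is a product, the coefficients chosen at different states fit together into one vertex of $B$. Thus the marginal of $\mu$ on $Z$ is a nonnegative combination of the finitely many vectors $\nu^{h,a}_\kappa$ with $a$ a vertex. For small $h$, each of them satisfies $\langle\ell,\nu^{h,a}_\kappa/r^h\rangle>0$. So \eqref{eq:corrector} has a solution $f^h$, which can be selected semialgebraically when the data are semialgebraic.

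Adding a constant on each cell, we may assume that $f=f^h$ has minimum $0$ on each cell. Let $D:=\|f\|_\infty$ and fix $a\in B$. By \eqref{eq:balance} and \eqref{eq:corrector},
\begin{align*}
\sum_{((\omega,j),\omega')\text{ fast}}r^{h,a}(\omega,j)\,(as^h)((\omega,j),\omega')\big(f(\omega')-f(\omega)\big)^2
&=\big\langle r^{h,a},\Lf^{h,a}(f^2)-2f\Lf^{h,a}f\big\rangle\\
&\leq O(h)(D^2+D).
\end{align*}
If $D>0$, then $f$ varies by at least $D/|\Omega|$ along some fast edge. The weight of each fast edge on the left, divided by $h$, tends to infinity. Hence $D\to0$.
\end{proof}

\begin{lemma}\label{lem:rigid}
\begin{enumerate}[(i)]
\item All coordinates of $\sum_\kappa\xi^a_\kappa$ are positive.
\item Let $\xi\in K(a)$ have positive coordinates, and let $\psi\in\R^\Omega_+$. If the vector $(\psi(\omega)\xi(\omega,j))_{\omega,j}$ belongs to $K(a)$, then $\psi$ is constant on each cell.
\end{enumerate}
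\end{lemma}

\begin{proof}
(i) The vector $\xi^*:=\lim r^{h,a}/r^h$ has positive coordinates, so it suffices to show that $\xi^*\in K(a)$. Otherwise, take $\ell$ as in \eqref{eq:sep} and apply Lemma \ref{lem:corrector} with $B=\{a\}$. Multiply \eqref{eq:corrector} by $r^{h,a}(z)/h$ and sum over $z$. By \eqref{eq:balance}, we get $\langle\ell,\xi^*\rangle\geq0$ in the limit, a contradiction.

(ii) Write $\xi=\sum\alpha_\kappa\xi^a_\kappa$ with $\alpha\geq0$, and put $\mu^h:=r^h\sum\alpha_\kappa\xi^{h,a}_\kappa$. This measure is invariant for the fast edges, and $\mu^h/r^h\to\xi$. Construct $\tilde\mu^h$ in the same way from $(1+\psi)\xi\in K(a)$. Then
\begin{equation}\label{eq:ratio}
\tilde\mu^h(\omega,j)/\mu^h(\omega,j)\to1+\psi(\omega).
\end{equation}
Consider the chain on $\Omega$ whose rates are the fast rates averaged with the conditional law $\mu^h(j|\omega)$. The marginal of $\mu^h$ on $\Omega$ is a positive invariant measure of this chain. So every state is recurrent, and the recurrence classes are the cells. The same holds for $\tilde\mu^h$. By \eqref{eq:ratio}, the ratios between the rates of the two chains tend to $1$. By (T1), so do the ratios between their invariant probabilities on each cell. Using \eqref{eq:ratio} again, $\psi$ is constant on each cell.
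\end{proof}

\subsection{Limits of Arbitrary Policies}

Fix a vanishing sequence of evaluations and a continuous map $a:[0,1)\to(0,\infty)^{\mathcal E}$. We assume one of the following:
\begin{enumerate}[label=(A\arabic*)]
\item $\mathcal H=(0,1]$ and the scale is semialgebraic;
\item $\theta^n$ is uniform on $n$ stages, where $n$ runs through the integers with $1/n\in\mathcal H$.
\end{enumerate}
For each $n$, consider a controlled chain that starts from a fixed state, in a cell $C_0$. If the state-action pair at stage $m$ is $z=(\omega,j)$, the chain moves to $\omega'\neq\omega$ with probability $a_m(z,\omega')s^{\theta_m}(z,\omega')$ when $(z,\omega')\in\mathcal E$, and with probability $0$ otherwise. For each $T<1$, we require this only for large $n$ and $t_m\leq T$, and we assume that $a_m-a(t_m)\to0$ uniformly over these stages. The controller's \textit{policy} may use randomization and any information on the past. Its trajectory is the step function equal on $[t_m,t_{m+1})$ to the law $\mu_m$ of the state-action pair at stage $m$.

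Write $L_m:=L^{\theta_m,a_m}$. Let $(f^h)$ be a bounded family in $\R^\Omega$, assumed semialgebraic in case (A1). Over any interval of stages with $t_m\leq T$,
\begin{equation}\label{eq:dynkin}
\Big|\sum_m\langle\mu_m,L_mf^{\theta_m}\rangle\Big|\leq2\sup_{h\leq\theta_1}\|f^h\|_\infty+o(1).
\end{equation}
Indeed, the summand equals $\E[f^{\theta_m}(\omega_{m+1})-f^{\theta_m}(\omega_m)]$, so the sum telescopes up to the total variation of $m\mapsto f^{\theta_m}$. This variation is zero in case (A2). In case (A1) it tends to zero, because $\theta$ is nonincreasing and each coordinate of $f^h$ is monotone and bounded near $h=0$.

Let $\one_C$ be the unit row vector indexed by the cell $C$. For $\xi\in\R^Z$, define the vectors of \textit{masses} and of \textit{net inflows} of the cells by
\[
M\xi:=\sum_{z=(\omega,j)}r^0(z)\xi(z)\one_{C(\omega)},\qquad
\Phi_t\xi:=\sum_{\substack{(z,\omega')\text{ not fast}\\ z=(\omega,j)}}\xi(z)\,a(t)(z,\omega')\,k(z,\omega')\big(\one_{C(\omega')}-\one_{C(\omega)}\big).
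\]

\begin{definition}
A \textit{flow} is a family $(\Lambda_\kappa)$ of nonnegative measures on $[0,1)$, finite on compact sets, such that $\Xi(dt):=\sum_\kappa\xi^{a(t)}_\kappa\Lambda_\kappa(dt)$ satisfies
\begin{equation}\label{eq:flow}
M\Xi(dt)=P_t\,dt,\qquad\text{where}\quad P_t:=\one_{C_0}+\int_{[0,t]}\Phi_s\,\Xi(ds).
\end{equation}
Its \textit{trajectory} is the map $t\mapsto\mu_t\in\Delta(Z)$ defined by $\mu_t\,dt=r^0\,\Xi(dt)$.
\end{definition}

\begin{proposition}\label{prop:flow}
For any sequence of policies, put $\zeta_m:=\mu_m/r^{\theta_m}$, and let $\Xi_n$ be the measure with density $\zeta_m$ on $[t_m,t_{m+1})$. Every subsequence has a further subsequence along which $\Xi_n$ converges vaguely to the measure $\Xi$ of a flow, and the trajectories converge to the trajectory of this flow.
\end{proposition}

\begin{proof}
\Step{1}{A bound on $\Xi_n$} Fix $T<1$ and a box $B$ containing all $a_m$ with $t_m\leq T$, for large $n$. Consider the discounted control problem in continuous time in which one chooses both $j$ and $a\in B$, with discount rate $h$ and reward rate $h/r^h(z)$. Its value $f^h$ satisfies
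\[
\frac{h}{r^h(z)}\leq hf^h(\omega)-L^{h,a}f^h(z)\qquad\text{for all }z=(\omega,j),\ a\in B,
\]
and is semialgebraic in case (A1). Some pure stationary policy $(\bj,a)$ is optimal, so
\[
f^h(\omega_0)=\sum_\omega\frac{R^{h,a}_\bj(\omega_0,\omega)}{r^h(\omega,\bj(\omega))}.
\]
This is bounded uniformly in $h$, by (T1) and the definition of $r^h$. Integrating against $\mu_m$ gives
\[
\theta_m\|\zeta_m\|_1\leq\theta_m\|f^{\theta_m}\|_\infty-\langle\mu_m,L_mf^{\theta_m}\rangle .
\]
By \eqref{eq:dynkin}, the masses $\Xi_n([0,T])$ are bounded. We may thus assume that $\Xi_n$ converges vaguely on $[0,1)$ to a measure $\Xi$.

\Step{2}{Conservation of mass} We have $\mu_m=r^{\theta_m}\zeta_m$, and $r^{\theta_m}\to r^0$ uniformly. So the trajectories converge to a map $\mu$ with $\mu_t\,dt=r^0\,\Xi(dt)$. Fast edges do not change the cell. Hence the law of the cell changes at stage $m$ by $\theta_m\Phi_{t_m}\zeta_m+o(\theta_m\|\zeta_m\|_1)$. Summing, the law of the cell at time $t$ converges to $P_t$ whenever $t>0$ is not an atom of $\Xi$. This proves \eqref{eq:flow}.

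\Step{3}{Decomposition into modes} For $\ell\in\Q^Z$, let $O_\ell$ be the relatively open set of times $t\in[0,1)$ such that $\langle\ell,\xi^{a(t)}_\kappa\rangle>0$ for all $\kappa$. Let $t\in O_\ell$. Lemma \ref{lem:corrector} applies to a small box around $a(t)$. For large $n$, this box contains $a_m$ whenever $t_m$ is in a fixed neighborhood of $t$. For these stages, \eqref{eq:corrector} gives
\[
\theta_m\langle\ell,\zeta_m\rangle\geq-\langle\mu_m,L_mf^{\theta_m}\rangle-O\big(\theta_m\|\zeta_m\|_1\|f^{\theta_m}\|_\infty\big),
\]
where the last term accounts for the edges that are not fast. Sum over any subinterval of the neighborhood. By \eqref{eq:dynkin}, Step 1 and $f^h\to0$, the right-hand side tends to $0$. Hence $\langle\ell,\Xi\rangle$ is a nonnegative measure on $O_\ell$.

Let $|\Xi|$ be the sum of the coordinates of $\Xi$. Since $\Q^Z$ is countable, \eqref{eq:sep} shows that $\frac{d\Xi}{d|\Xi|}(t)\in K(a(t))$ for $|\Xi|$-almost every $t$. Choose measurably nonnegative coefficients $\alpha_\kappa(t)$ of this vector on the $\xi^{a(t)}_\kappa$. They sum to $1$, and $\Lambda_\kappa:=\alpha_\kappa|\Xi|$ is the required flow.
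\end{proof}

\subsection{Regular Policies}

Let $\alpha=(\alpha_\kappa)$ be a family of positive continuous functions on $[0,1)$. Put
\[
\xi_t:=\sum_\kappa\alpha_\kappa(t)\xi^{a(t)}_\kappa,\qquad w_t:=M\xi_t,\qquad G^\alpha_t(C,\cdot):=\Phi_t(\xi_t|_C),
\]
where $\xi_t|_C$ is the restriction of $\xi_t$ to $C\times J$. By Lemma \ref{lem:rigid}, $\xi_t$ has positive coordinates. So $w_t(C)>0$ exactly when $C$ is a well, and $G^\alpha_t$ is a generator on the cells whose graph depends neither on $t$ nor on $\alpha$. A sequence of policies is \textit{$\alpha$-regular} if it plays $j$ in state $\omega$ at stage $m$ with probability proportional to
\begin{equation}\label{eq:regular}
(1+o(1))\,\xi_{t_m}(\omega,j)\,r^{\theta_m}(\omega,j),
\end{equation}
uniformly over $t_m\leq T$, for each $T<1$.

\begin{proposition}\label{prop:regular}
Under $G^\alpha_t$, a well can be reached from every cell. Let $H^\alpha_t(C,\cdot)$ be the law of the first well visited from $C$, and let $A^\alpha_t(C,\cdot):=G^\alpha_t(C,\cdot)H^\alpha_t/w_t(C)$ for each well $C$. Define $P^\alpha$ by
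\[
P^\alpha_0=H^\alpha_0(C_0,\cdot),\qquad \dot P^\alpha_t=P^\alpha_tA^\alpha_t .
\]
Then the trajectories of any $\alpha$-regular sequence of policies converge to
\[
\mu^\alpha_t:=\sum_{C\text{ well}}P^\alpha_t(C)\,\frac{r^0\,\xi_t|_C}{w_t(C)} .
\]
\end{proposition}

\begin{proof}
Let $\Xi$ be a limit given by Proposition \ref{prop:flow}. By \eqref{eq:regular}, the measure $\Xi(dt)(\omega,j)/\xi_t(\omega,j)$ does not depend on $j$. Apply Lemma \ref{lem:rigid}(ii) to the density $d\Xi/d|\Xi|$. We obtain $\Xi(dt)=\sum_C\xi_t|_C\,\Lambda_C(dt)$ for some nonnegative measures $\Lambda_C$. With $P_{0-}:=\one_{C_0}$, equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:onemode}
dP_t=\sum_C\Lambda_C(dt)\,G^\alpha_t(C,\cdot),\qquad w_t(C)\,\Lambda_C(dt)=P_t(C)\,dt .
\end{equation}
In particular, $P_t$ vanishes on instantaneous cells for almost every $t$, hence for all $t\in[0,1)$ by right-continuity.

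Suppose that a nonempty set $S$ of instantaneous cells cannot be left under $G^\alpha$, and start the chain in $S$. The first equation in \eqref{eq:onemode} gives $P_t(S)\geq1$, a contradiction. So $H^\alpha_t$ is well defined, and it is continuous in $t$.

For an instantaneous cell, $G^\alpha_t(C,\cdot)H^\alpha_t=0$. Moreover, $H^\alpha_t$ fixes the row vectors carried by the wells. Multiply the first equation in \eqref{eq:onemode} by $H^\alpha_t$ and use the second one. At $t=0$ this gives $P_0=H^\alpha_0(C_0,\cdot)$, and on $(0,1)$ it gives $dP_t=P_tA^\alpha_t\,dt$. Hence $P=P^\alpha$ and $r^0\,\Xi(dt)=\mu^\alpha_t\,dt$. The limit trajectory does not depend on the subsequence.
\end{proof}

\begin{proposition}\label{prop:dense}
The trajectory of every flow is a limit of trajectories $\mu^\alpha$.
\end{proposition}

\begin{proof}
Fix a flow, with its associated $\Xi$, $P$ and $\mu$. It suffices to approximate $\mu$ in $L^1([0,T])$ for each $T<1$. We may use measurable functions $\alpha_\kappa$ on $[0,T]$ that are bounded and bounded away from $0$, with $\mu^\alpha$ defined by the same formulas. Indeed, such a function is an almost everywhere limit of continuous functions with the same bounds and the same value at $0$, and the corresponding $\mu^\alpha$ converge by Gronwall's lemma. Below, $\delta\to0$, the notation $o(1)$ is uniform on $[0,T]$, and $\approx$ denotes equality up to a term that tends to $0$ in $L^1([0,T])$.

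\Step{1}{Smoothing} Extend $\Lambda_\kappa$ and $P$ by $0$ to negative times, and put
\[
\bar\alpha_\kappa(t):=\frac{\Lambda_\kappa([t-\delta,t])}{\delta},\qquad
\bar\xi_t:=\sum_\kappa\bar\alpha_\kappa(t)\xi^{a(t)}_\kappa,\qquad
\bar P_t:=\frac1\delta\int_{t-\delta}^tP_s\,ds .
\]
The functions $\bar\alpha_\kappa$ are bounded in $L^1([0,T])$. The modes are continuous and have fixed supports, so $\xi^{a(s)}_\kappa=(1+o(1))\xi^{a(t)}_\kappa$ coordinatewise when $|s-t|\leq\delta$. By \eqref{eq:flow},
\begin{equation}\label{eq:smooth}
M\bar\xi_t=(1+o(1))\bar P_t\ \text{ coordinatewise},\qquad
\dot{\bar P}_t\approx\frac{1_{\{t<\delta\}}}{\delta}\one_{C_0}+\Phi_t\bar\xi_t,\qquad
r^0\bar\xi_t\approx\mu_t .
\end{equation}

\Step{2}{Definition of $\alpha$} In \eqref{eq:smooth}, the initial mass is injected gradually during $[0,\delta]$. We correct this by storing in the wells the mass not yet injected. For a mode of an instantaneous cell, put
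\[
\alpha_\kappa(t):=\bar\alpha_\kappa(\max(t,\delta))+\delta .
\]
These functions determine $H_t:=H^\alpha_t$. They are constant on $[0,\delta]$, so $H_t=H_0+o(1)$ on that interval by (T1). Let $p:=H_0(C_0,\cdot)$. For a well $C$ and a mode $\kappa$ of $C$, put
\[
u_t(C):=\delta+(1-t/\delta)^+p(C),\qquad
\alpha_\kappa(t):=\bar\alpha_\kappa(t)+\frac{u_t(C)}{\big(M\sum_{\kappa'}\xi^{a(t)}_{\kappa'}\big)(C)} .
\]
The denominator is bounded away from $0$ by Lemma \ref{lem:rigid}(i). We have $\alpha\approx\bar\alpha$, because $u\approx0$ and $\Lambda_\kappa((0,\delta])\to0$. The vector $\hat P_t:=\bar P_t+u_t$ is carried by the wells, and by \eqref{eq:smooth},
\begin{equation}\label{eq:mass}
w_t(C)=(1+o(1))\hat P_t(C)\qquad\text{for every well }C .
\end{equation}

\Step{3}{Comparison} Use \eqref{eq:mass}, the $L^1$ bound on $\alpha$, and the fact that $G^\alpha_t(C,\cdot)H_t=0$ for instantaneous $C$. We obtain
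\[
\hat P_tA^\alpha_t\approx\sum_CG^\alpha_t(C,\cdot)H_t=(\Phi_t\xi_t)H_t\approx(\Phi_t\bar\xi_t)H_t .
\]
On the other hand, $\dot{\bar P}_t=\dot{\bar P}_tH_t$, so \eqref{eq:smooth} gives
\[
\dot{\hat P}_t\approx\frac{1_{\{t<\delta\}}}{\delta}\big(H_t(C_0,\cdot)-p\big)+(\Phi_t\bar\xi_t)H_t\approx(\Phi_t\bar\xi_t)H_t .
\]
Thus $\dot{\hat P}\approx\hat PA^\alpha$, and $\hat P_0=P^\alpha_0+O(\delta)$. The transition matrices generated by $A^\alpha$ are stochastic, hence nonexpansive for $\|\cdot\|_1$, however large the rates are. By variation of constants, $P^\alpha_t=\hat P_t+o(1)$. Finally,
\[
\|\mu^\alpha_t-r^0\xi_t\|_1=\|P^\alpha_t-w_t\|_1=o(1)\qquad\text{and}\qquad r^0\xi_t\approx r^0\bar\xi_t\approx\mu_t .\qedhere
\]
\end{proof}

Propositions \ref{prop:flow}, \ref{prop:regular} and \ref{prop:dense} have the following immediate consequence.

\begin{corollary}\label{cor:value}
Let $\varphi:[0,1)\to\R^Z$ be bounded and measurable. The infimum of $\int_0^1\langle\mu_t,\varphi_t\rangle dt$ over the trajectories of all policies converges, as $n\to\infty$, to its infimum over the trajectories of flows.
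\end{corollary}

\section{Proof of Theorems \ref{thm:play} and \ref{thm:reply}}\label{sec:conv}

\begin{proof}[Proof of Theorem \ref{thm:play} and of the assertions of Section \ref{sub:limit}]
Apply Section \ref{sec:chains} with a single action for the controller, so that $Z=\Omega$. The number $b(\omega,\omega')$ is the least sum of the exponents of $i$ and $j$ in state $\omega$, over the pairs with $q(\omega'|\omega,i,j)>0$. The edges are the pairs $\omega\neq\omega'$ with $b(\omega,\omega')<\infty$, and the scale is $s^h=h^b$. On edges, $Q^h_t=(1+o(1))a(t)h^b$ locally uniformly in $t$, where $a(t)$ is a positive rational function of the coefficients at time $t$. So the state process under $(\sigma_n,\rho_n)$ satisfies our hypotheses, in case (A1).

By (T1), $r^h(\omega)$ has order $h^{\beta(\omega)}$. The two definitions of fast transitions, cells and wells therefore agree. By Lemma \ref{lem:rigid}(i), every state belongs to a recurrence class of the fast transitions. Hence each cell $C$ is such a class. It has a single mode, whose vector $\xi^a_C$ is positive on $C$. By (T1),
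\[
\nu^h_{t,C}(\omega)=(1+o(1))\,\frac{r^h(\omega)\,\xi^{a(t)}_C(\omega)}{\langle r^h,\xi^{a(t)}_C\rangle},
\]
and the denominator has order $h^{\beta_C}$. So the limits in \eqref{eq:G} exist and are finite. They have the stated regularity by (T2).

Take $\alpha\equiv1$. The last formula shows that each row $G_t(C,\cdot)$ is a positive multiple of $G^\alpha_t(C,\cdot)$. If $C$ is a well, the factor is $1/w_t(C)$, and $\nu_{t,C}=r^0\xi_t|_C/w_t(C)$. Thus $H_t=H^\alpha_t$ and $A_t=A^\alpha_t$. By Proposition \ref{prop:regular}, the laws of the state converge, as trajectories, to $t\mapsto\E[\nu_{t,X_t}]$. The mixed actions converge to $\x^0_t$ and $\y^0_t$ locally uniformly in $t$, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reply}]
Let $\x=(e,c)$. Since $\sigma_n$ is Markov, Player 2 faces a controlled chain on $\Omega$. Put
\[
b((\omega,j),\omega'):=\min\{e(\omega,i):q(\omega'|\omega,i,j)>0\}.
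\]
Take as edges the pairs with $\omega'\neq\omega$ and $b<\infty$, and take the scale $s^h=h^b$. As above, the hypotheses of Section \ref{sec:chains} hold, in case (A1). By Proposition \ref{prop:flow}, every accumulation point of the trajectories of $(\sigma_n,\rho_n)$ has the form $\mu_t(\omega,j)\x^0_t(i|\omega)$, where $\mu$ is the trajectory of a flow. By Proposition \ref{prop:dense}, $\mu$ is a limit of trajectories $\mu^\alpha$.

It remains to realize each $\mu^\alpha$ by a limit strategy. The reference measure is semialgebraic in $h$, so $r^h(z)\sim d(z)h^{\beta(z)}$ for some $d(z)>0$ and $\beta(z)\in\Q$. Let $\y$ have the exponents $\beta(\omega,j)-\min_{j'}\beta(\omega,j')$ and the coefficients $d(\omega,j)\xi_t(\omega,j)$. The induced strategies $\y_{\theta^n}$ are $\alpha$-regular. Comparing Theorem \ref{thm:play} with Proposition \ref{prop:regular} gives
\[
\pi^{\x,\y}_t(\omega,i,j)=\mu^\alpha_t(\omega,j)\,\x^0_t(i|\omega).
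\]
This proves the first assertion. Applied to almost best replies, it yields
\[
\liminf_n\ \inf_\rho\gamma^\omega_{\theta^n}(\sigma_n,\rho)\geq\inf_\y\gamma^\omega_*(\x,\y).
\]
The reverse inequality for the upper limit follows from Theorem \ref{thm:play}.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{sec:opt}

Let $C$ be a cell and let $u$ be a positive continuous function on $[0,1)$. We say that a player \textit{accelerates by $u$ on $C$} if, in the states of $C$, he multiplies by $u(t)^e$ the coefficient of each action with finite exponent $e$.

\begin{lemma}\label{lem:speed}
If both players accelerate by $u$ on $C$, then the cells, the wells, $H_t$ and $\bar g_t$ are unchanged. If $C$ is a well, row $C$ of $A_t$ is multiplied by $u(t)$. All other rows are unchanged.
\end{lemma}

\begin{proof}
The exponents are unchanged, hence so are the fast transitions, the cells and the wells. In the states of $C$, the new mixed actions for the weight $h$ are the old ones for the weight $u(t)h$. By \eqref{eq:G}, $\nu_{t,C}$ is unchanged and row $C$ of $G_t$ is multiplied by $u(t)^{1-\beta_C}$. Multiplying a row of a generator by a positive number does not change the laws of first entry.
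\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
\Step{1}{Existence of optimal strategies} Take $x_\lambda$ as in Theorem \ref{thm:known}. Near $\lambda=0$, each coordinate $x_\lambda(i|\omega)$ is either zero or equivalent to $c(\omega,i)\lambda^{e(\omega,i)}$, with $c>0$ and $e$ rational. In the first case, choose the exponent $\infty$ and the coefficient $1$. In the second case, choose the exponent $e(\omega,i)$ and the coefficient
\[
c_t(\omega,i):=c(\omega,i)\,(1-t)^{-e(\omega,i)} .
\]
This defines a limit strategy $\x$. In $\Gamma_n$ we have $1/(n-m+1)=\theta_m/(1-t_m)$, so the strategies of Theorem \ref{thm:known} form a discretization of $\x$. By Theorem \ref{thm:reply}, $\inf_\y\gamma^\omega_*(\x,\y)=v^*(\omega)$ for all $\omega$. The same argument applies to Player 2, and (a) follows.

\Step{2}{Continuation payoffs} Let now $(\x,\y)$ be any optimal pair in $\Gamma^*(\omega)$. Let $P_t$ be the law of $X_t$. The graph of $A_t$ does not depend on $t$. So the support $S$ of $P_t$ is the same for all $t\in(0,1)$, and the chain cannot leave $S$. Let $W_t(C)$ be the expectation of $\int_t^1\bar g_s(X_s)ds$ when the chain starts from the well $C$ at time $t$. Then
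\begin{equation}\label{eq:backward}
-\dot W_t=\bar g_t+A_tW_t .
\end{equation}

In $\Gamma_n$, let $W^n_m(\omega')$ be the expectation of $\frac1n\sum_{l=m}^ng_l$ under the induced strategies, starting from $\omega'$ at stage $m$. Let $V^n_m:=\frac{n-m+1}{n}v_{n-m+1}$. By Theorem \ref{thm:reply}, the induced strategies are $\eps_n$-optimal in $\Gamma_n(\omega)$, with $\eps_n\to0$. Player 1 could switch at stage $m$ to an optimal strategy of the remaining game whenever $V^n_m(\omega_m)>W^n_m(\omega_m)$. He gains at most $2\eps_n$ by doing so. Together with the symmetric deviation of Player 2, this gives
\begin{equation}\label{eq:WV}
\E\big|W^n_m(\omega_m)-V^n_m(\omega_m)\big|\leq4\eps_n .
\end{equation}

Fix $t<1$ and let $m=\lfloor tn\rfloor+1$. View the last $n-m+1$ stages as a game with uniform weights. In this game, the induced strategies are discretizations of the limit strategies with the same exponents and with coefficients $s\mapsto c_{t+s(1-t)}(1-t)^e$. By Lemma \ref{lem:speed}, applied on every cell, the corresponding generator at time $s$ is $(1-t)A_{t+s(1-t)}$. Theorem \ref{thm:play} thus gives $W^n_m(\omega')\to W_t(C)$ for every state $\omega'$ of a well $C$. Also, $V^n_m\to(1-t)v^*$.

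Integrate \eqref{eq:WV} over $t$. The integrands converge boundedly, and the laws of the state converge weakly by Theorem \ref{thm:play}. So for every well $C$ and every $\omega'\in C$,
\[
\int_0^1P_t(C)\,\nu_{t,C}(\omega')\,\big|W_t(C)-(1-t)v^*(\omega')\big|\,dt=0 .
\]
Hence, for $C\in S$, the function $v^*$ takes a single value $v^*(C)$ on the support of $\nu_{t,C}$, and by continuity
\begin{equation}\label{eq:W}
W_t(C)=(1-t)v^*(C)\qquad\text{for all }t\in[0,1).
\end{equation}

\Step{3}{The homogeneity argument} Fix $C\in S$ and a continuous function $\varphi$ with compact support in $(0,1)$. Let $F(s,s')$ be the payoff in $\Gamma^*(\omega)$ when Player 1 accelerates by $\exp(s\varphi)$ on $C$ and Player 2 accelerates by $\exp(s'\varphi)$ on $C$. The generator and the payoff of the limit chain depend smoothly on the coefficients, and are modified only on a compact time interval. So $F$ is continuously differentiable. By optimality,
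\[
F(s,0)\leq F(0,0)\leq F(0,s')\qquad\text{for all }s,s'\in\R .
\]
Both partial derivatives of $F$ therefore vanish at the origin.

On the diagonal $s=s'$, Lemma \ref{lem:speed} shows that the only effect is to multiply row $C$ of $A_t$ by $\exp(s\varphi(t))$. By variation of constants,
\[
0=\frac{d}{ds}F(s,s)\Big|_{s=0}=\int_0^1\varphi(t)\,P_t(C)\,(A_tW_t)(C)\,dt .
\]
Since $\varphi$ is arbitrary, $(A_tW_t)(C)=0$ for all $t$. The chain cannot leave $S$, so \eqref{eq:W} gives $(A_tv^*)(C)=0$. Then \eqref{eq:backward} gives $\bar g_t(C)=-\dot W_t(C)=v^*(C)$. It follows that $v^*(X_t)$ is a martingale. Its expectation is $\E[W_0(X_0)]=\gamma^\omega_*(\x,\y)=v^*(\omega)$.
\end{proof}

\section{Proof of Theorem \ref{thm:slow} and Proposition \ref{prop:example}}\label{sec:slow}

\subsection{Slowly Varying Strategies}

The following lemma is a form of the reduction to canonical strategies used in \cite{SV10,O14}.

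\begin{lemma}\label{lem:monomial}
Let $(u_n)$ be a sequence in $(0,\infty)^d$ whose first coordinate tends to $0$. Consider finitely many monomials that converge in $[0,\infty]$ along $(u_n)$. There exist $c\in(0,\infty)^d$ and $e\in\Q^d$, with $c_1=e_1=1$, such that these monomials have the same limits along $u^h:=(c_lh^{e_l})_l$ as $h\to0$.
\end{lemma}

\begin{proof}
Identify a monomial with its vector of powers $k\in\mathbb Z^d$, and add the first coordinate to the list. Let $V$ be the span of the listed vectors whose limit is finite and positive. Write $\ln u_n=p_n-e_n$, with $p_n\in V$ and $e_n\in V^\perp$. Then $p_n$ converges to some $p$. For the other listed vectors, $\langle k,e_n\rangle$ tends to $+\infty$ if the limit is $0$, and to $-\infty$ if the limit is $\infty$. Rational vectors are dense in $V^\perp$, so some rational $e\in V^\perp$ gives these signs to the numbers $\langle k,e\rangle$. Normalize it so that its first coordinate is $1$. Define $c$ by $\ln c=p-p^{(1)}e$, where $p^{(1)}$ is the first coordinate of $p$. Then $\ln u^h=p+(\ln h-p^{(1)})e$, which has the required limits.
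\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Let $x^n_m$ and $y^n_m$ be the mixed actions at stage $m$. Pass to a subsequence along which the supports of $x^n_1$ and $y^n_1$ are constant. By slow variation and the Arzel\`a--Ascoli theorem, we may also assume that
\[
x^n_m=(1+o(1))\,\chi(t_m)\,x^n_1,\qquad y^n_m=(1+o(1))\,\chi'(t_m)\,y^n_1
\]
coordinatewise, uniformly over $t_m\leq T$ for each $T<1$, where $\chi$ and $\chi'$ are positive and continuous. Let $u_n$ be the vector formed by $1/n$ and the nonzero coordinates of $x^n_1$ and $y^n_1$. By a diagonal extraction, we may assume that every monomial in $u_n$ converges in $[0,\infty]$.

Consider three chains: the one controlled by Player 2 against $\sigma_n$, the one controlled by Player 1 against $\rho_n$, and the uncontrolled chain under $(\sigma_n,\rho_n)$. In each of them, a transition probability is a linear combination of monomials in $u_n$, with coefficients that converge locally uniformly to positive continuous functions of time. For each edge, take a dominant one of these monomials as the scale. Then Section \ref{sec:chains} applies, in case (A2).

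For each of the three chains, the function $a(\cdot)$, the limits $r^0$ and $k$, and the vectors $\xi^a_\kappa$ are determined by $\chi$, $\chi'$ and the limits of finitely many monomials in $u_n$. This follows from (T2). Apply Lemma \ref{lem:monomial} to all these monomials and to the coordinates of $u_n$. Since these coordinates are probabilities, the exponents obtained are nonnegative, and each player has an action of exponent $0$ in each state. Define $\x$ and $\y$ with these exponents, and with coefficients $\chi(t)c$ and $\chi'(t)c$. Unused actions receive the exponent $\infty$. The normalizing sums in $\x^h_t$ and $\y^h_t$ tend to $1$, because $u^h$ and $u_n$ have the same limit.

The three chains built from the strategies induced by $\x$ and $\y$ also fit Section \ref{sec:chains}. We take as scales the same monomials, now evaluated at $u^h$. By construction, these chains have the same $a(\cdot)$, $r^0$, $k$ and modes as the original ones, hence the same flows. The limit mixed actions are the same too. Proposition \ref{prop:regular} shows that the two uncontrolled chains have the same limit trajectory. Corollary \ref{cor:value} shows that the amounts guaranteed have the same limits. Theorems \ref{thm:play} and \ref{thm:reply} identify these limits, which proves the first assertion.

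If $(\sigma_n,\rho_n)$ is asymptotically optimal, then $\x$ and $\y$ are optimal in $\Gamma^*$. By Theorem \ref{thm:opt}, $\langle\pi^{\x,\y}_t,g\rangle=v^*(\omega)$ for all $t$. Since the initial subsequence was arbitrary, the constant payoff property follows.
\end{proof}

\subsection{A Markov Profile without Constant Payoff}

\begin{proof}[Proof of Proposition \ref{prop:example}]
The game has two absorbing states $0^*$ and $(-1)^*$, with payoffs $0$ and $-1$, and two other states $+$ and $-$. Each player can wait, act or quit.
\begin{itemize}
\item In state $+$, if both wait, the payoff is $1$ and the state is unchanged. If both act, the payoff is $1$, and the state becomes $-$ with probability $1/3$ and is otherwise unchanged. Any other pair gives payoff $0$ and leads to $0^*$.
\item In state $-$, if someone quits, the payoff is $0$ and the state becomes $0^*$. Otherwise the payoff is $-1$. The next state is then $-$ if both wait, $+$ if exactly one acts, and $(-1)^*$ if both act.
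\end{itemize}
Either player can quit, so $v_n(+)=v_n(-)=0$.

Define $s_0=0$, $s_1=1$ and $s_{l+1}=1+ls_l/(l+s_l)$. By induction, $(s_l)$ is nondecreasing and $\sqrt l\leq s_l\leq1+\sqrt l$. We define a Markov profile by backward induction. Let $w_l$ and $-u_l$ be its total payoffs from $+$ and $-$ when $l$ stages remain, with $w_0=u_0=0$. When $l+1$ stages remain, the players do the following.
\begin{itemize}
\item In state $-$, each acts with probability $p_l=(w_l+u_l)/(2w_l+u_l+l)$, where $p_0=0$, and waits otherwise. This makes the opponent indifferent between acting and waiting.
\item In state $+$, both quit if $s_l<3$. Otherwise, both act if $1+w_l\geq(w_l+u_l)/3$, and both wait if not.
\end{itemize}

We claim that $0\leq w_l\leq s_l/2$ and $s_l/2\leq u_l\leq s_l$. Assume this for $l$. Consider the $2\times2$ game in state $-$ without quitting. Its value is $-u_{l+1}$ for the continuation payoffs $(w_l,-u_l,-l)$ in the states $(+,-,(-1)^*)$, and is $-s_{l+1}$ for the continuation payoffs $(0,-s_l,-l)$. Hence $0\leq s_{l+1}-u_{l+1}\leq s_l/2$. In state $+$, we always have $w_{l+1}\geq0$, with equality if both quit. If both act, then
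\[
w_{l+1}=1+\tfrac23w_l-\tfrac13u_l\leq1+s_l/6\leq s_l/2 .
\]
If both wait, then $w_{l+1}=1+w_l<(w_l+u_l)/3\leq s_l/2$. This proves the claim.

A deviation between waiting and acting in state $-$ does not change the payoff. Any other deviation leads at once to $0^*$, so it occurs at most once and changes the total payoff by at most $s_n$. The profile is therefore $2s_n/n$-optimal in $\Gamma_n$.

Start from $+$, and let $\eta_n$ be the probability of reaching $(-1)^*$ during the first $\lfloor n/2\rfloor$ stages. The expected total payoff is $O(\sqrt n)$, and that of the second half of the game is $-\eta_nn/2+O(\sqrt n)$. The constant payoff property would thus force $\eta_n\to0$. During the first half, each stage spent in state $-$ leads to $(-1)^*$ with probability $p_l^2$, which is at least a positive constant times $1/n$. So the expected number of these stages would be $o(n)$. For large $n$, the state $0^*$ is not reached during the first half. The average payoff over the first half would then tend to $1$, whereas $v^*(+)=0$.
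\end{proof}

\section{Perspectives}\label{sec:persp}

Limit strategies have exponents that do not change with time. Some restriction of this kind is necessary: if a player keeps the state on a cycle of length two and freezes it at time $1/2$, the outcome depends on the parity of a stage. Changes of exponents seem nevertheless useful when the payoff function depends on time, and it would be interesting to find a limit game for that case.

Theorem \ref{thm:opt} concerns pairs that are exactly optimal in $\Gamma^*$. We do not know whether the payoff is nearly constant, uniformly over all $\eps$-optimal pairs of $\Gamma^*$, as $\eps\to0$. Finally, the conjecture of \cite{SVV10} was stated for all games whose values converge uniformly. Our construction uses the finiteness of both states and actions, and does not address the general case.

\end{document}
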